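# An Exponential Lower Bound for Black-Box Bayesian Inversion with Deterministic Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bayesian reconstruction of a diffusion coefficient with $K$ equally weighted affine parameters from a fixed number of point values of the solution. The prior is uniform, and the observation operator is available only through evaluations with errors of size $K^{-b}$, where $b\ge1$ is fixed. We count the evaluations needed to approximate the posterior in the Hellinger distance, in the worst case over smooth models and over the data.

For a signal-to-noise ratio $K^\alpha$ with $\alpha>1$, this number is $e^{\Theta(K)}$ for arbitrary deterministic errors and $K^{\Theta(\log K)}$ for independent Gaussian errors. It is polynomial for the discretization error of symmetric kernel collocation in exact arithmetic. The lower bounds hold for all adaptive randomized methods. For $\alpha<1$ and large $b$, polynomially many evaluations suffice even with arbitrary deterministic errors.

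## 1. Introduction

Surrogate methods for Bayesian inverse problems evaluate the observation operator at finitely many parameters and insert a reconstruction into Bayes' formula. Stuart and Teckentrup [14] estimated the resulting Hellinger error for Gaussian process surrogates. Rieger [12] included the error of the forward solver, for a diffusion coefficient with $K$ parameters. The bound in [12, Theorem 5.7] is a multiple of the solver error plus a power of the number of solves. The dependence of its constants on $K$ is not tracked. Unlike the statistical approach of [4], that analysis regards the solver error as deterministic, uses only its size, and takes it to be representative of other model errors.

We ask how far such an estimate can be improved when $K$ is large. We keep the model problem of [12], with a uniform prior and a uniform smoothness bound on the coefficient functions. We admit every method that accesses the model only through perturbed values of the observation operator. Let the source term have norm at most $K^\alpha$ with $\alpha>1$, and let the errors have size $K^{-b}$ with fixed $b\ge1$. Theorem 5.3 gives the following worst-case numbers of solves for expected Hellinger error $1/4$.

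| Type of error | Number of forward solves |
|---|---|
| kernel collocation error, in exact arithmetic | $K^{O(1)}$ |
| independent Gaussian errors | $K^{\Theta(\log K)}$ |
| arbitrary deterministic errors | $e^{\Theta(K)}$ |

For the solver used in [12], there is therefore an estimate whose rate is independent of $K$ and whose constant is polynomial in $K$ and in the norm of the source. No analysis that uses only the size of the error can give such an estimate, whatever the kernel, point set or regularization. Rounding the exact values already causes the exponential cost, and the number of correct digits needed for polynomial cost is of exact order $\log^2K$.

The closest earlier results concern ridge functions. Doerr and Mayer [6] used random sign vectors to prove the curse of dimensionality for finitely smooth profiles, and we use their argument. Their profiles vanish on an interval, so they cannot occur here. Zaitseva, Malykhin and Ryutin [15] recover analytic ridge functions on a ball from polynomially many values with errors $\exp(-C\log^2K)$. They point to flat analytic profiles as the reason for this small error level. Related lower bounds are known for optimization with erroneous oracles [13] and for ridge bandits [11]. We realize flat profiles by solutions of the diffusion equation, pass from uniform recovery to the posterior, and prove corresponding upper bounds without any ridge structure.

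Exponential lower bounds for posterior computation were proved in [2], for local Markov chains with worst-case initialization and specially constructed regression maps. Holomorphic parameter dependence is a standard tool for upper bounds [1, 5]. Dimension-independent uniform rates are usually derived from $\ell_p$ bounds on the parameter weights with $p<1$. The $K$ equal weights in [12] satisfy no such bound uniformly in $K$.

Section 2 contains reconstruction methods for holomorphic functions. In Section 3, we state the inverse problem and construct the example. Section 4 treats the forward solver and the three error models. The complexity bounds are proved in Section 5, and Section 6 discusses their scope.

## 2. Reconstruction of holomorphic functions from point values

Let $I^K=[-1,1]^K$, with maximum norm $\|\cdot\|_\infty$ for functions on it. Fix $\eta\in(0,1]$ and set
$$U=\{\boldsymbol z\in\mathbb C^K:\ \|\boldsymbol z-\boldsymbol c\|_1<\eta K\text{ for some }\boldsymbol c\in I^K\}.$$
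Let $\mathcal F_K$ consist of the holomorphic functions on $U$ that are bounded by $1$ and real on $I^K$. Constants in this section depend only on $\eta$.

For $\boldsymbol k\in\{1,\dots,K\}^j$, write $\partial_{\boldsymbol k}=\partial_{k_1}\cdots\partial_{k_j}$ and $c_{\boldsymbol k}=c_{k_1}\cdots c_{k_j}$. Apply Cauchy's estimate to $\boldsymbol\zeta\mapsto f(\boldsymbol c+\sum_i\zeta_i\boldsymbol e_{k_i})$ on the polydisc of radius $\eta K/j$. With $R=e/\eta$, this gives
$$|\partial_{\boldsymbol k}f(\boldsymbol c)|\le\Big(\frac j{\eta K}\Big)^j\le j!\Big(\frac RK\Big)^j\qquad(f\in\mathcal F_K,\ \boldsymbol c\in I^K).\tag{1}$$
The homogeneous Taylor terms of $f$ at the origin are thus
$$f_j(\boldsymbol c)=K^{-j}\sum_{\boldsymbol k}T(\boldsymbol k)c_{\boldsymbol k},\qquad T(\boldsymbol k)=\frac{K^j}{j!}\partial_{\boldsymbol k}f(0),\qquad|T(\boldsymbol k)|\le R^j.\tag{2}$$
The Taylor series need not converge on $I^K$, so we use the classical resummation by a conformal map.

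**Lemma 2.1.** *There are $\rho\in(0,1)$ and real weights $\omega_{J,j}$ with $|\omega_{J,j}|\le C2^j$ such that, for all $K,J\ge1$ and $f\in\mathcal F_K$,*
$$\Big\|f-\sum_{j=0}^J\omega_{J,j}f_j\Big\|_\infty\le C\rho^J.$$

*Proof.* Let $\psi$ map the unit disc conformally onto $\{t\in\mathbb C:\operatorname{dist}(t,[-1,1])<\eta\}$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real Taylor coefficients and $\rho:=\psi^{-1}(1)\in(0,1)$. Since $|\psi|\le2$, the $l$-th coefficient $\psi_{j,l}$ of $\psi^j$ satisfies $|\psi_{j,l}|\le2^j$.

For $\boldsymbol c\in I^K$, the function $z\mapsto f(\psi(z)\boldsymbol c)$ is holomorphic and bounded by $1$ on the disc. Its Taylor coefficients $\sum_{j\le l}\psi_{j,l}f_j(\boldsymbol c)$ are therefore bounded by $1$. Truncate its series after $l=J$ and evaluate at $z=\rho$. This proves the claim with $\omega_{J,j}=\sum_{l=j}^J\psi_{j,l}\rho^l$. □

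### 2.1. Random sampling of Taylor coefficients

Suppose that we have values $\hat f$ of $f$ with errors at most $\epsilon$. For $h>0$ with $jh\le1$, put
$$\tilde T(\boldsymbol k)=\frac{K^j}{j!\,h^j}\sum_{V\subset\{1,\dots,j\}}(-1)^{j-|V|}\hat f\Big(h\sum_{i\in V}\boldsymbol e_{k_i}\Big).$$
For exact values, the difference quotient is a mean of $\partial_{\boldsymbol k}f$ over points of $\ell_1$-norm at most $jh$. Hence (1), applied with order $j+1$, gives
$$|\tilde T(\boldsymbol k)-T(\boldsymbol k)|\le j(j+1)R^{j+1}h+(2K/h)^j\epsilon.\tag{3}$$
Since (2) is an average of bounded terms, it can be subsampled as in Maurey's empirical method [10].

**Theorem 2.2.** *There is $\gamma\ge1$ with the following property. For $K\ge1$ and $0<\delta\le1/2$, a randomized, nonadaptive linear method with at most $K\delta^{-\gamma}$ values achieves*
$$\mathbb E\|f-\tilde f\|_\infty\le\delta+(K/\delta)^{\gamma\log(1/\delta)}\,\mathbb E\epsilon\qquad\text{for all }f\in\mathcal F_K.$$
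*Here $\epsilon$ is the largest modulus of the errors in the values used.*

*Proof.* Let $J,m\ge1$ and $h=1/(J\sqrt m)$. For each $1\le j\le J$, draw $m$ independent uniform indices $\boldsymbol k^1,\dots,\boldsymbol k^m$ of length $j$. Set
$$\tilde f_0=\hat f(0),\qquad\tilde f_j(\boldsymbol c)=\frac1m\sum_{i=1}^m\tilde T(\boldsymbol k^i)c_{\boldsymbol k^i},\qquad\tilde f=\sum_{j=0}^J\omega_{J,j}\tilde f_j.$$
This uses at most $2^{J+1}m$ values.

Define $\bar f_j$ like $\tilde f_j$, with $T$ in place of $\tilde T$. Using a separate vector in each factor of $c_{\boldsymbol k}$ turns $\bar f_j-f_j$ into a multilinear form on $(I^K)^j$. Its modulus is maximal at one of the $2^{jK}$ vertices. At each vertex, it is the centered mean of $m$ independent variables bounded by $R^j$. Hoeffding's lemma and the maximal inequality for subgaussian variables give
$$\mathbb E\|\bar f_j-f_j\|_\infty\le R^j\sqrt{2\log(2^{jK+1})/m}\le2R^j\sqrt{jK/m}.$$
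Together with (3) and Lemma 2.1, this yields
$$\mathbb E\|f-\tilde f\|_\infty\le C\rho^J+C^J\sqrt{K/m}+C(4KJ\sqrt m)^J\,\mathbb E\epsilon.$$
Take the least $J\ge1$ with $C\rho^J\le\delta/2$, and $m=\lceil4C^{2J}K/\delta^2\rceil$. The claim follows since $J=O(\log(1/\delta))$. □

### 2.2. Stable reconstruction

With more points, the errors are amplified much less.

**Theorem 2.3.** *Let $J,r\ge1$ be integers, $M=\binom{K+2Jr}{K}$ and $\Lambda=M^{1/r}$. Each of the following bounds is achieved on $\mathcal F_K$ by a deterministic method that uses $M$ values with errors at most $\epsilon$:*
$$\|f-\tilde f\|_\infty\le C\Lambda(\rho^J+\epsilon),\tag{4}$$
$$\|f-\tilde f\|_\infty\le C\rho^J+C^J\Lambda^2\epsilon.\tag{5}$$

*Proof.* We use a known construction of norming sets, see [3]. Let $C_M\subset I^K$ maximize the modulus of the Vandermonde determinant for total degree $2Jr$. Its Lagrange polynomials are bounded by $1$. If $\deg p\le2J$, interpolation of $p^r$ gives $\|p\|_\infty\le\Lambda\max_{C_M}|p|$.

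Suppose that data on $C_M$ lie within $\Delta$ of the values of such a $p$. Their best uniform fit $\tilde p$ of degree at most $2J$ then satisfies
$$\|p-\tilde p\|_\infty\le2\Lambda\Delta.$$
Taking $p$ from Lemma 2.1 and $\tilde f=\tilde p$ proves (4).

For (5), sample $f(\lambda\,\cdot)$ on $C_M$, where $\lambda=\rho/(12R^2\Lambda^{1/J})$. Since $\lambda R\le1/2$, we may take $p=\sum_{j\le2J}\lambda^jf_j$ and $\Delta=\epsilon+(\lambda R)^{2J}$.

By Bernstein's ellipse inequality, a univariate polynomial of degree at most $2J$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2J}\le6^J$ on the unit disc. The same bound then holds for its coefficients. Applied along lines through the origin, this shows that the homogeneous parts of $\tilde p$ satisfy $\|\lambda^jf_j-\tilde p_j\|_\infty\le2\cdot6^J\Lambda\Delta$. Hence $\tilde f=\sum_{j\le J}\omega_{J,j}\lambda^{-j}\tilde p_j$ has error at most
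$$C\rho^J+C(12/\lambda)^J\Lambda\Delta=2C\rho^J+C(144R^2/\rho)^J\Lambda^2\epsilon.\qquad\square$$

## 3. The inverse problem and a family of examples

We use the setting of [12, Section 3]. Fix an integer $\tau>d/2+2$, a bounded domain $D\subset\mathbb R^d$ with $C^{\tau+2}$ boundary, and distinct points $x_1,\dots,x_N\in D$. For $\boldsymbol c\in I^K$, let $u(\boldsymbol c)$ solve
$$-\nabla\cdot(\mathcal A(\boldsymbol c)\nabla u)=g\ \text{ in }D,\qquad u|_{\partial D}=0,\qquad\mathcal A(\boldsymbol c)=1+\sum_{k=1}^K\frac{c_k}{2K}\phi_k.\tag{6}$$
The observation operator is $\mathcal G(\boldsymbol c)=(u(\boldsymbol c)(x_i))_{i=1}^N$. For $S\ge1$, let $\mathcal M(K,S)$ be the class of models with
$$\|\phi_k\|_{L_\infty(D)}=1,\qquad\|\phi_k\|_{C^{\tau+1}(\bar D)}\le B,\qquad\|g\|_{W_2^{\tau-2}(D)}\le S.$$
Here $B$ is fixed and at least the $C^{\tau+1}$-norm of the function $\phi$ below, which depends only on $D$ and the $x_i$. From now on, constants may depend on these fixed data and on the collocation kernel of Section 4. They never depend on $K$, $S$ or the error level.

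Let $\mu_0$ be the uniform probability measure on $I^K$. As in [12, (25)], the posterior for data $\boldsymbol y\in\mathbb R^N$ is given by
$$d\mu^{\boldsymbol y}_{\mathcal G}\propto\exp(-\|\boldsymbol y-\mathcal G(\boldsymbol c)\|_2)\,d\mu_0.\tag{7}$$
The likelihood has unit scale, so $S$ is the signal-to-noise ratio. The Hellinger distance is normalized by $\operatorname{dist}_{\rm hell}^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$.

If $\|\mathcal G-\tilde{\mathcal G}\|_2\le\Delta$ almost everywhere, the ratio of the two posterior densities lies in $[e^{-2\Delta},e^{2\Delta}]$. Therefore, for every prior and every $\boldsymbol y$,
$$\operatorname{dist}_{\rm hell}(\mu^{\boldsymbol y}_{\mathcal G},\mu^{\boldsymbol y}_{\tilde{\mathcal G}})\le\min\{1,e^\Delta-1\}\le2\Delta.\tag{8}$$

We now construct the examples. Choose $r_0>0$ such that the ball of radius $4r_0$ about $x_1$ lies in $D$ and contains no other $x_i$. Put $s(x)=\|x-x_1\|_2/r_0-2$. Fix $\phi\in C^\infty(\bar D)$ with $\|\phi\|_{L_\infty(D)}=1$ and $\phi=-s/2$ on the shell $\{|s|\le1\}$.

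**Proposition 3.1.** *There is $C_1>1$ such that, for every odd $j\ge1$ and $S\ge C_1^jK$, there are a source $g$ and an odd function $F$ on $[-1,1]$ with the following properties.*

1. *For each $\boldsymbol a\in\{-1,1\}^K$, the model with source $g$ and $\phi_k=a_k\phi$ belongs to $\mathcal M(K,S)$. Its observation operator is $\mathcal G_{\boldsymbol a}(\boldsymbol c)=F(\boldsymbol a\cdot\boldsymbol c/K)\,\boldsymbol e_1$.*
2. *The function $F$ is a power series with nonnegative coefficients and lowest term $2^{j+3}Kt^j$. Moreover, $|F(t)|\le8K(4|t|)^j$.*
3. *For $\boldsymbol y=F(1)\boldsymbol e_1$, the posterior $\mu_{\boldsymbol a}$ gives mass at least $1-e^{-K}$ to $E_{\boldsymbol a}=\{\boldsymbol c:\boldsymbol a\cdot\boldsymbol c>K/2\}$.*

*Proof.* Let $w$ be the probability density proportional to $(1-\sigma^2)^{j+\tau+1}$ on $[-1,1]$ and zero elsewhere. Define
$$q=8^{j+1}K\,\frac{(-1)^j}{j!}\,w^{(j)}\in C^\tau(\mathbb R),\qquad g=\nabla\cdot\big(q(s)\nabla s\big).$$
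The normalizing factor of $w$ is at most $j+\tau+2$. Cauchy's estimate on discs of radius $1$ about points of $[-1,1]$ gives
$$|w^{(j+l)}|\le(j+\tau+2)\,(j+l)!\,5^{j+\tau+1}\qquad(0\le l\le\tau).$$
Since $(j+l)!/j!\le2^{j+l}l!$, we get $\|q\|_{C^\tau}\le C^jK$. The function $s$ is smooth on the shell, so $\|g\|_{W_2^{\tau-2}(D)}\le C_1^jK$.

Let $t=\boldsymbol a\cdot\boldsymbol c/K$. On the shell, $\mathcal A(\boldsymbol c)=1-ts/4$. Put
$$u(x)=\int_{s(x)}^\infty\frac{q(\sigma)}{1-t\sigma/4}\,d\sigma,$$
where the integrand is zero outside $[-1,1]$. Then $\mathcal A(\boldsymbol c)\nabla u=-q(s)\nabla s$, and $u=0$ where $s\ge1$. Thus $u$ solves (6) and vanishes at $x_2,\dots,x_N$. Integrating by parts $j$ times gives
$$u(x_1)=F(t):=2^{j+3}K\,t^j\int_{-1}^1\frac{w(\sigma)}{(1-t\sigma/4)^{j+1}}\,d\sigma.$$
As $w$ is even, the integral is an even power series in $t$ with nonnegative coefficients and constant term $1$. It is bounded by $(4/3)^{j+1}\le2^j$. This proves the first two assertions.

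The function $F$ is increasing, so the posterior density is proportional to $e^{F(t)}$. We have $F(3/4)-F(1/2)\ge8K((3/2)^j-1)\ge4K$ and $\mu_0(t\ge3/4)\ge8^{-K}$. Hence $\mu_{\boldsymbol a}(t\le1/2)\le8^Ke^{-4K}\le e^{-K}$. □

The data $\boldsymbol y$ are the same for all $\boldsymbol a$. They determine the parameter, since $\mathcal G_{\boldsymbol a}(\boldsymbol c)=\boldsymbol y$ only for $\boldsymbol c=\boldsymbol a$.

## 4. The forward solver and three types of model error

Fix a reproducing kernel Hilbert space $\mathcal H\cong W_2^\tau(\mathbb R^d)$. Let $Z\subset\bar D$ be a finite set that does not depend on $\boldsymbol c$. Symmetric kernel collocation returns the element $u^Z(\boldsymbol c)\in\mathcal H$ of least norm that satisfies the differential equation on $Z\cap D$ and the boundary condition on $Z\cap\partial D$. Let $\mathcal G^Z$ be the corresponding observation operator and
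$$\epsilon_Z=\sup_{\boldsymbol c\in I^K}\|\mathcal G(\boldsymbol c)-\mathcal G^Z(\boldsymbol c)\|_{\ell_\infty}.$$
Estimates for $\epsilon_Z$ in terms of fill distances are given in [7] and [12, Corollary 4.2]. We need the regularity of this error in the parameter.

**Proposition 4.1.** *There are $\eta\in(0,1]$ and $C_0\ge1$, independent of $K$, $S$ and $Z$, such that for every model in $\mathcal M(K,S)$ all components of $\mathcal G/(C_0S)$ and $\mathcal G^Z/(C_0S)$ extend to elements of $\mathcal F_K$.*

*Proof.* Let $Y=W_2^{\tau-2}(D)\times W_2^{\tau-1/2}(\partial D)$ and
$$\mathcal L_{\boldsymbol c}:\mathcal H\to Y,\qquad v\mapsto\big(-\nabla\cdot(\mathcal A(\boldsymbol c)\nabla v),\,v|_{\partial D}\big).$$
These operators are uniformly bounded. The Dirichlet problem with data in $Y$ has a solution in $W_2^\tau(D)$, with a bound that depends on the coefficient only through its lower bound and its $C^{\tau+1}$-norm [8, Theorems 8.3 and 8.13]. These are at least $1/2$ and at most $1+B/2$, respectively. Extending the solution to $\mathbb R^d$ gives a uniformly bounded right inverse of $\mathcal L_{\boldsymbol c}$. Hence $\|\mathcal L_{\boldsymbol c}^*v\|\ge\|v\|/C$ for all $v\in Y$.

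Point evaluations are continuous on both factors of $Y$. Let $\Pi$ be the orthogonal projection onto the span $Y_Z$ of the representers of the collocation conditions, and put $A(\boldsymbol c)=\Pi\mathcal L_{\boldsymbol c}:\mathcal H\to Y_Z$. Then $A(\boldsymbol c)A(\boldsymbol c)^*\ge C^{-2}\mathrm{Id}$ on $Y_Z$, and
$$u^Z(\boldsymbol c)=A(\boldsymbol c)^*\big(A(\boldsymbol c)A(\boldsymbol c)^*\big)^{-1}\Pi(g,0).\tag{9}$$

Both $A(\boldsymbol c)$ and $A(\boldsymbol c)^*$ are affine in $\boldsymbol c$. Complexify the spaces and extend each of these two maps complex-affinely to $\mathbb C^K$. Replacing $\boldsymbol c$ by $\boldsymbol z$ changes them by at most $C\|\boldsymbol z-\boldsymbol c\|_1/K$ in norm. For a sufficiently small fixed $\eta$, a Neumann series shows that (9) extends holomorphically to $U$ with norm at most $CS$. Evaluation at $x_i$ proves the claim for $\mathcal G^Z$. The same argument with $\Pi=\mathrm{Id}$ proves it for $\mathcal G$. □

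A *method* is given $K$, $S$, $\boldsymbol y$, an error level $\epsilon$ and the fixed data. It selects at most $n$ parameters in $I^K$, possibly adaptively and at random, and receives a perturbed value of $\mathcal G$ at each. It has no other access to the model. Its output is a probability measure $\nu$ on $I^K$, and all its steps are assumed measurable. This includes the approach of [12], with the approximate posterior normalized. We distinguish three kinds of answers.

- **Collocation error:** the answer is $\mathcal G^Z(\boldsymbol c)$, computed exactly, for some fixed $Z$ with $\epsilon_Z\le\epsilon$.
- **Statistical error:** each call adds an independent $\mathcal N(0,\epsilon^2\mathrm{Id})$ vector to $\mathcal G(\boldsymbol c)$.
- **Deterministic error:** the answer is $\hat{\mathcal G}(\boldsymbol c)$, for some function with $\|\hat{\mathcal G}-\mathcal G\|_{\ell_\infty}\le\epsilon$ on $I^K$.

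Let $n_{\rm col}$, $n_{\rm stat}$ and $n_{\rm det}$ be the respective least $n$ for which some method achieves
$$\mathbb E\operatorname{dist}_{\rm hell}(\mu^{\boldsymbol y}_{\mathcal G},\nu)\le\tfrac14\tag{10}$$
for all models in $\mathcal M(K,S)$, all $\boldsymbol y$ and all admissible errors.

## 5. Complexity analysis for the inverse problem

### 5.1. Kernel based reconstruction of the observation operator

The power greedy method in [12] is motivated by the interpolation bound $P_\Xi(\boldsymbol c)\|f\|_{\mathcal H_\kappa}$. Here the power function $P_\Xi(\boldsymbol c)$ is the distance of $\kappa(\cdot,\boldsymbol c)$ from the span of $\kappa(\cdot,\boldsymbol\xi)$, $\boldsymbol\xi\in\Xi$. Our examples limit this bound for every kernel, even with exact values.

**Proposition 5.1.** *Let $j\le K/2$ be odd and $S\ge C_1^jK$. Suppose that a reproducing kernel Hilbert space $\mathcal H_\kappa$ on $I^K$ contains the first components $f_{\boldsymbol a}$ of all $\mathcal G_{\boldsymbol a}$, with norms at most $\Gamma$. Then every set $\Xi$ of $n\le\frac12\binom Kj$ points satisfies $\Gamma\|P_\Xi\|_\infty\ge4K$.*

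*Proof.* Consider the symmetric matrix $G=(2^{-K}f_{\boldsymbol a}(\boldsymbol c))_{\boldsymbol a,\boldsymbol c\in\{-1,1\}^K}$. It is a convolution on the group $\{-1,1\}^K$. Its eigenvalues are
$$\mathbb E\Big[F\Big(\frac1K\sum_k\sigma_k\Big)\prod_{k\in V}\sigma_k\Big],\qquad V\subset\{1,\dots,K\},$$
with independent uniform signs $\sigma_k$. All terms of the series of $F$ contribute nonnegatively. The $\binom Kj$ eigenvalues with $|V|=j$ are therefore at least $2^{j+3}K\,j!\,K^{-j}$.

Split $\kappa(\cdot,\boldsymbol c)$ into its projection onto the span associated with $\Xi$ and a remainder $\kappa_{\boldsymbol c}^\perp$. This writes $G$ as a matrix of rank at most $n$ plus the matrix with entries $2^{-K}(f_{\boldsymbol a},\kappa_{\boldsymbol c}^\perp)_{\mathcal H_\kappa}$. The latter is a product of two operators with Hilbert–Schmidt norms at most $\Gamma$ and $\|P_\Xi\|_\infty$. Its nuclear norm is at least the sum of all but the $n$ largest singular values of $G$. Hence
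$$\Gamma\|P_\Xi\|_\infty\ge\frac12\binom Kj\,2^{j+3}K\,j!\,K^{-j}\ge4K.\qquad\square$$

For $S=K^\alpha$ with $\alpha>1$, we may take $j$ of order $\log K$. Making the power function bound small on the whole class then requires $K^{\Omega(\log K)}$ points.

### 5.2. Lower bounds for adaptively constructed point sets

**Theorem 5.2.** *Let $K\ge24$, let $j$ be odd, and let $S\ge C_1^jK$ and $\epsilon>0$. Then*
$$n_{\rm det}\ge\frac14\exp\Big(\frac K{32}\Big(\frac\epsilon{8K}\Big)^{2/j}\Big),\qquad n_{\rm stat}\ge\frac{\epsilon^2}{64K^2}\Big(\frac K{16j}\Big)^j.$$
*The first bound holds even if the only error is rounding to a nearest multiple of $2\epsilon$.*

*Proof.* Consider a method with $n$ calls that satisfies (10), and give it the data $\boldsymbol y$ of Proposition 3.1. Let $\mathbb P_{\boldsymbol a}$ be the joint law of its internal randomness and the answers for the model $\mathcal G_{\boldsymbol a}$. Let $\mathbb P_0$ be the corresponding law for $g=0$. In the deterministic case we use rounding, with ties broken towards zero.

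Take $\boldsymbol a$ uniformly distributed on $\{-1,1\}^K$. For fixed $\boldsymbol c\in I^K$ and $\theta>0$, Hoeffding's inequality [9] and comparison with Gaussian moments give
$$\operatorname{Prob}(\boldsymbol a\cdot\boldsymbol c>\theta K)\le e^{-\theta^2K/2},\qquad\mathbb E\Big(\frac{\boldsymbol a\cdot\boldsymbol c}K\Big)^{2j}\le\frac{(2j-1)!!}{K^j}\le\Big(\frac jK\Big)^j.\tag{11}$$
Under $\mathbb P_0$, the selected points and the output $\nu$ are independent of $\boldsymbol a$. Thus $\mathbb E\,\nu(E_{\boldsymbol a})\le e^{-K/8}$. The Cauchy–Schwarz inequality on $E_{\boldsymbol a}$ and on its complement gives
$$\operatorname{dist}_{\rm hell}(\mu_{\boldsymbol a},\nu)\ge\operatorname{dist}^2_{\rm hell}(\mu_{\boldsymbol a},\nu)\ge1-\sqrt{\nu(E_{\boldsymbol a})}-e^{-K/2}.$$
The mean of this distance over $\boldsymbol a$ and $\mathbb P_0$ is at least $1-e^{-K/16}-e^{-K/2}\ge3/4$. Its mean under each $\mathbb P_{\boldsymbol a}$ is at most $1/4$. Since the distance takes values in $[0,1]$, the total variation distances satisfy
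$$2^{-K}\sum_{\boldsymbol a}\operatorname{TV}(\mathbb P_0,\mathbb P_{\boldsymbol a})\ge\tfrac12.\tag{12}$$

For deterministic errors, put $\theta=\frac14(\epsilon/(8K))^{1/j}$. If $|\boldsymbol a\cdot\boldsymbol c|\le\theta K$, then $\|\mathcal G_{\boldsymbol a}(\boldsymbol c)\|_2\le\epsilon$, and the rounded answer is zero. With the same internal randomness, the runs for $\mathcal G_{\boldsymbol a}$ and for $g=0$ coincide unless a point of the latter run violates this inequality. By (11), the left side of (12) is at most $2ne^{-\theta^2K/2}$. This proves the first bound.

For statistical errors, let $\boldsymbol c^1,\dots,\boldsymbol c^n$ be the selected points. The chain rule for relative entropy gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_{\boldsymbol a})=\frac1{2\epsilon^2}\sum_{i=1}^n\mathbb E_0\,F(\boldsymbol a\cdot\boldsymbol c^i/K)^2.$$
By Proposition 3.1 and (11), its mean over $\boldsymbol a$ is at most $32nK^2\epsilon^{-2}(16j/K)^j$. By (12), Pinsker's inequality and Jensen's inequality, this mean is at least $1/2$. □

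The theorem also holds for the Gaussian likelihood $\exp(-\frac12\|\boldsymbol y-\mathcal G(\boldsymbol c)\|_2^2)$. In that case the gap $4K$ in the last step of the proof of Proposition 3.1 becomes at least $\frac12(4K)^2\ge4K$, and nothing else changes.

### 5.3. Cost of the posterior approximation

We can now prove the main result. The exponent $b$ may depend on $K$.

**Theorem 5.3.** *For each $\alpha>1$ there are $C$ and $K_0$ such that, for all $K\ge K_0$, $S=K^\alpha$ and $\epsilon=K^{-b}$ with $b\ge1$,*
$$n_{\rm col}\le K^C,\tag{13}$$
$$K^{(\log K)/C-2b}\le n_{\rm stat}\le K^C+K^{C\log K-2b},\tag{14}$$
$$\tfrac14\exp\big(e^{-Cb}K\big)\le n_{\rm det}\le K^C\exp\big(Ce^{-b/C}K\big).\tag{15}$$

*Proof.* Let $j$ be the largest odd integer with $C_1^j\le K^{\alpha-1}$. For large $K$, it is bounded above and below by positive multiples of $\log K$. Hence $\frac1{32}(\epsilon/(8K))^{2/j}\ge e^{-Cb}$ and $(K/(16j))^j\ge64K^{2+(\log K)/C}$. Theorem 5.2 gives both lower bounds.

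For the upper bounds, we apply Section 2 to each component of the observation operator, divided by $C_0S$, using the same points for all components. Proposition 4.1 permits this. We output the posterior $\nu$ of the reconstruction and use (8). Put $\delta=1/(KS)$. In Theorem 2.2, the number of points $n_0$ and the amplification factor $\Theta$ then satisfy
$$n_0\le K\delta^{-\gamma}\le K^C,\qquad\Theta=(K/\delta)^{\gamma\log(1/\delta)}\le K^{C\log K}.$$

*Collocation error.* The answers are exact values of $\mathcal G^Z$. Applying Theorem 2.2 to $\mathcal G^Z$ gives
$$\mathbb E\operatorname{dist}_{\rm hell}(\mu^{\boldsymbol y}_{\mathcal G},\nu)\le C(\epsilon_Z+S\delta).\tag{16}$$
This is at most $C/K$, which proves (13).

*Statistical error.* Applied to $\mathcal G$, Theorem 2.2 gives expected Hellinger error at most $C(K^{-1}+\Theta\,\mathbb E\epsilon')$, where $\epsilon'$ is the largest error in the values used. Average $\ell=\lceil(K\Theta n_0\epsilon)^2\rceil$ calls at each point. Then $\mathbb E\epsilon'\le Nn_0\epsilon/\sqrt\ell\le N/(K\Theta)$. Thus $n_0\ell$ calls suffice, which proves (14).

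*Deterministic error.* If $b\ge b_1\log K$ with a sufficiently large constant $b_1$, then $\Theta\epsilon\le1/K$ and $n_0$ calls suffice. For smaller $b$ we use Theorem 2.3. Let $J$ be the least integer with $\rho^J\le\delta$. Then $J\le J_0\log K\le K/2$ for a constant $J_0$ and large $K$. Given $\theta>0$, take $r=\lceil\theta K/(2J)\rceil$, so that $\theta K\le2Jr\le\theta K+2J$.

First let $\theta$ be a sufficiently large constant. The inequality $\binom ml\le(em/l)^l$ with $l=K$ gives
$$M\le(e(\theta+2))^K,\qquad\Lambda\le(e(\theta+2))^{2J/\theta}\le K^{1/2}.$$
By (4), the Hellinger error is at most $C\Lambda(S\delta+\epsilon)\le CK^{-1/2}$. Hence $n_{\rm det}\le e^{CK}$ for all $b\ge1$. This settles $b\le b_0$ for any constant $b_0$.

For $b_0\le b\le b_1\log K$, take $\theta=e^{-b/(16J_0)}$. The same inequality with $l=2Jr$ gives
$$M\le(2e/\theta)^{\theta K+2J},\qquad\Lambda\le(2e/\theta)^{2J}.$$
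The amplification factor in (5) is therefore at most $K^{C+b/4}$, and this is at most $K^{b/2}$ if $b_0$ is large enough. The Hellinger error is at most $C(K^{-1}+K^{-b/2})$. Moreover,
$$\log M\le C\sqrt\theta\,K+C\log^2K.$$
In the present range of $b$, we have $\log^2K\le C\sqrt K\le Ce^{-b/(2b_1)}K$. This proves (15). □

By (15), polynomially many solves suffice if $b\ge C\log K$, while at least $\frac14e^{\sqrt K}$ are needed if $1\le b\le(\log K)/(2C)$. Polynomial cost thus requires, and is achieved with, a number of correct digits of order $\log^2K$.

**Corollary 5.4.** *For collocation errors, there are methods with at most $n$ solves such that*
$$\mathbb E\operatorname{dist}_{\rm hell}(\mu^{\boldsymbol y}_{\mathcal G},\nu)\le C\big(\epsilon_Z+S(K/n)^{1/\gamma}\big)$$
*for all $K,S,n\ge1$, all models in $\mathcal M(K,S)$ and all $\boldsymbol y$. For deterministic or statistical errors of size $\epsilon$, no family of methods satisfies a bound $C(KS)^p(\epsilon^{1/p}+n^{-1/p})$, with fixed $C$ and $p\ge1$, in this generality and for all $\epsilon>0$.*

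*Proof.* Estimate (16) holds for every $\delta\le1/2$, with at most $K\delta^{-\gamma}$ solves. Take $\delta=(K/n)^{1/\gamma}$. If this exceeds $1/2$, the claim is trivial. A bound of the second kind would make $n_{\rm det}$ or $n_{\rm stat}$ polynomial for $\alpha=2$ and a large fixed $b$, contrary to Theorem 5.3. □

Finally, the restriction on the signal-to-noise ratio cannot be relaxed to any $\alpha<1$.

**Proposition 5.5.** *For each $0\le\alpha<1$ there are $C$, $b_0$ and $K_0$ such that $n_{\rm det}\le K^C$ whenever $K\ge K_0$, $S=K^\alpha$ and $\epsilon\le K^{-b_0}$.*

*Proof.* Let $f$ be a component of $\mathcal G/(C_0S)$. Put $p=\lceil S\rceil$ and $j_0=\lceil8/(1-\alpha)\rceil$, and let $J$ be the least integer with $\rho^J\le K^{-2}$. Every monomial has nonnegative mean under $\mu_0$. Expanding the $2p$-th power of (2) and comparing moments as in (11) gives
$$\|f_j\|_{L_{2p}(\mu_0)}\le R^j\Big\|\Big(\frac1K\sum_kc_k\Big)^j\Big\|_{L_{2p}(\mu_0)}\le R^j(pj/K)^{j/2}.$$
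For $j\le J$ and large $K$, this is at most $2^{-j}K^{-(1-\alpha)j/4}$. Hence $\sum_{j_0<j\le J}\omega_{J,j}f_j$ has $L_{2p}$-norm at most $K^{-2}$. By Markov's inequality, its modulus exceeds $K^{-3/2}$ on a set of measure at most $K^{-p}$.

Compute all $\tilde T(\boldsymbol k)$ of length at most $j_0$, with $h=K^{-2}$. This takes at most $(2K)^{j_0+1}$ calls. By (3), their errors are at most $CK^{-2}$ if $b_0=3j_0+2$. Form the resulting approximation of $\sum_{j\le j_0}\omega_{J,j}f_j$ and truncate its values to $[-1,1]$. By Lemma 2.1, we obtain $\tilde{\mathcal G}$ with $\|\mathcal G-\tilde{\mathcal G}\|_2\le CK^{-1/2}$ outside a set $E$ with $\mu_0(E)\le NK^{-S}$.

Both operators are bounded by $CS$, so both posterior densities are bounded by $e^{CS}$ for every $\boldsymbol y$. For large $K$, both posteriors therefore give $E$ mass at most $N(e^C/K)^S=O(1/K)$. Conditioning on the complement of $E$ moves each of them by $O(K^{-1/2})$ in the Hellinger distance. Applying (8) to the conditioned prior and using the triangle inequality proves (10). □

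## 6. Conclusion

For the model problem of [12] with signal-to-noise ratio $K^\alpha$, $\alpha>1$, errors of the same polynomially small size lead to polynomial, quasi-polynomial or exponential cost, depending on their type. The collocation error is the most favorable of the three because it is holomorphic in the parameter. An analysis that retains only its size loses this advantage.

The lower bounds concern methods that see only values of the observation operator. They do not apply to methods that inspect the functions $\phi_k$ or the whole solution. They are also worst-case in the data, which in our example come from a vertex of $I^K$. We have not determined the best constants in the exponents or the behavior at $\alpha=1$.
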